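# Lower Bounds for the Regularized Stochastic BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized stochastic BFGS algorithm (RES) keeps the eigenvalues of its preconditioner between $\Gamma$ and $\Gamma+1/\delta$, where $\delta$ and $\Gamma$ are its two regularization parameters. Its $O(1/t)$ guarantee is weaker than that of stochastic gradient descent (SGD) by the factor $(1+1/(\delta\Gamma))^2$. This factor is shown to be attained, up to an absolute constant, on quadratic problems with condition number one. The lower bound holds for every batch size, initialization and deterministic step size sequence, and it persists under Polyak–Ruppert averaging. A fixed preconditioner with the same eigenvalue bounds loses at most the square root of this factor on such problems. The effect of dimension is also determined. For estimating the mean of an isotropic Gaussian in dimension $n\le 1/(\delta\Gamma)$, with a loss of curvature $m$, the asymptotic error of RES with its best step sizes is $\Theta(1+n\delta/m)$ times that of SGD.

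## I. Introduction

Consider the minimization of an average function $F(w)=\mathbb E_\theta[f(w,\theta)]$ over $w\in\mathbb R^n$, given gradients of the sample functions $f(w,\theta)$. Stochastic quasi-Newton methods multiply each stochastic gradient by a matrix learned from earlier gradient differences [2]. In the RES algorithm of Mokhtari and Ribeiro [1], two regularization terms confine the spectrum of this matrix to $[\Gamma,\Gamma+1/\delta]$. Suppose that the Hessian of $F$ lies between $mI$ and $MI$ and that the stochastic gradients have second moment at most $S^2$. With optimized step sizes, the analysis in [1] gives
$$
\limsup_{t\to\infty}\ t\,\big(\mathbb E[F(w_t)]-F(w^*)\big)\ \le\ \frac{MS^2}{2m^2}\,\chi^2,\qquad \chi:=1+\frac1{\delta\Gamma}. \tag{1}
$$
The same argument applied to SGD gives (1) with $\chi=1$. For the values $\delta=10^{-3}$ and $\Gamma=10^{-4}$ used in [1], the two bounds differ by a factor of about $10^{14}$.

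The squared eigenvalue ratio also appears in the general bound of Byrd, Hansen, Nocedal and Singer [3, Theorem 3.2] and in later analyses [4], [5]. These proofs let the smallest eigenvalue act on the gradient and the largest act on the noise at every iteration. One might expect that matrices produced by an actual quasi-Newton update do not behave this way.

The known lower bounds that are closest to this question concern fixed preconditioners. Vary, Farghly, Kuzborskij and Rebeschini [6] show that the last iterate can lose a factor of the order of the preconditioned condition number. When $M=m$ this is the first power of $\chi$, and iterate averaging removes the loss [7]. A convergent preconditioner behaves asymptotically like its limit [8], and [9] studies how quickly a preconditioner must stabilize for averaging to keep its usual covariance. It is known that persistent randomness in the gain changes the asymptotic covariance; see [10] for Markovian stochastic approximation and [11] for sketched Newton steps. To our knowledge, no earlier result shows that a quasi-Newton method attains the factor $\chi^2$.

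In this paper we prove that RES attains it. For all $\delta<m$ and $\Gamma>0$, the worst case over problems with $M=m$ is within a factor of $1200$ of (1), however the step size sequence is chosen.

We first write RES in inverse form for a family of perfectly conditioned problems (Section II). This shows that the regularization erases curvature information, so that only a bounded number of eigenvalues of the inverse Hessian approximation can be large. Near the optimum, the approximation behaves like an ergodic Markov chain, and its stationary law gives a lower bound for all step sizes (Section III). We then construct noise that this chain keeps moving into directions where errors contract only at rate $\Gamma$, which yields the main result (Theorem 1). Finally, we show that ordinary Gaussian noise already produces a loss proportional to the dimension (Section IV).

## II. Algorithm and problem definition

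At time $t$, RES draws a batch of $L$ independent samples. Let $\hat s_t(w)$ be their average gradient. Starting from a deterministic $w_0$ and $B_0\succ\delta I$, the algorithm sets
$$
w_{t+1}=w_t-\epsilon_t(B_t^{-1}+\Gamma I)\hat s_t(w_t), \tag{2}
$$
$$
B_{t+1}=B_t+\frac{\tilde r_t\tilde r_t^T}{v_t^T\tilde r_t}-\frac{B_tv_tv_t^TB_t}{v_t^TB_tv_t}+\delta I, \tag{3}
$$
where $v_t=w_{t+1}-w_t$ and $\tilde r_t=\hat s_t(w_{t+1})-\hat s_t(w_t)-\delta v_t$. We write
$$
H_t:=B_t^{-1},\qquad P_t:=H_t+\Gamma I.
$$
A *step size sequence* is any deterministic sequence of positive numbers $\epsilon_t$. The sigma-algebra generated by the batches before time $t$ is denoted by $\mathcal F_t$. Matrix norms are operator norms.

### A. Perfectly conditioned problems

Our samples are pairs $\theta=(a,x)\in\mathbb R\times\mathbb R^n$, and the sample functions are
$$
f(w,\theta)=\frac a2\|w\|^2-x^Tw. \tag{4}
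$$
Thus $\hat s_t(w)=a_tw-x_t$, where $(a_t,x_t)$ is the batch average. We make the following assumptions.

**Assumption 1.** The curvature $a_t$ takes finitely many values, all at least $\tilde m$, and has mean $m$.

**Assumption 2.** The vector $x_t$ is independent of $a_t$. Its law is a finite mixture of centered nondegenerate Gaussians. We denote its covariance by $\Sigma$ and set $\sigma^2:=\operatorname{tr}\Sigma$.

**Assumption 3.** The parameters satisfy $0<\delta<\tilde m$ and $\Gamma>0$.

The average function is $F(w)=m\|w\|^2/2$, so $M=m$ and $w^*=0$. We measure the error of the iterates and of their averages $\bar w_t:=t^{-1}\sum_{s=1}^tw_s$ by
$$
\rho:=\limsup_{t\to\infty}\frac{2mt}{\sigma^2}\,\mathbb E[F(w_t)],\qquad
\bar\rho:=\liminf_{t\to\infty}\frac{2mt}{\sigma^2}\,\mathbb E[F(\bar w_t)]. \tag{5}
$$

For upper bounds we use the following form of Chung's lemma [13]. If a nonnegative sequence satisfies
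$$
u_{t+1}\le\Big(1-\frac{2+o(1)}t\Big)u_t+\frac{b+o(1)}{t^2}, \tag{6}
$$
then $\limsup tu_t\le b$. If (6) is an equality, then $tu_t\to b$. In particular, SGD with $\epsilon_t=1/(m(t+1))$ has $\rho=1$. Hence $\rho$ is the factor lost relative to SGD.

**Remark 1.** Two points in the reading of (1) need mention. First, Theorem 2 of the arXiv version of [1] omits a factor $m$ that is present in its proof. With that factor restored, the asymptotic constant for $\epsilon_t\sim\beta/t$ is
$$
\frac{\beta^2MS^2(\Gamma+1/\delta)^2}{2(2m\Gamma\beta-1)},
$$
as in [3]. The best choice $\beta=1/(m\Gamma)$ gives (1). Second, no strongly convex function has bounded gradients on all of $\mathbb R^n$ [12]. The proof in [1] needs the bound $S^2$ only in expectation along the iterates. For (4), this second moment tends to $\sigma^2$ whenever $w_t\to0$ in mean square. Thus (1) says that $\rho\le\chi^2$.

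### B. Inverse form of the update

Dividing $f$ by $\tilde m$ and replacing $(B_t,\delta,\Gamma)$ by $(B_t/\tilde m,\delta/\tilde m,\tilde m\Gamma)$ leaves the iterates and the ratios (5) unchanged. We therefore **take $\tilde m=1$ in all auxiliary results and proofs**, so that $\delta<1$. The two theorems and their discussion use the original units.

For a unit vector $y$, let $\Pi:=I-yy^T$ and define
$$
\Phi(H,y,a):=\frac{yy^T}{a}+\varphi(\Pi H\Pi),\qquad \varphi(\lambda):=\frac{\lambda}{1+\delta\lambda}, \tag{7}
$$
where $\varphi$ acts on eigenvalues. Let $\mathcal H$ be the compact set of symmetric matrices with $0\preceq H\preceq I$.

**Proposition 1.** *Under Assumptions 1–3 we have $H_{t+1}=\Phi(H_t,y_t,a_t)$, where $y_t$ is the unit vector along $P_t(x_t-a_tw_t)$. Moreover, $H_t\in\mathcal H$ for $t\ge t_0:=\lceil1/\delta\rceil$. After any $n$ applications of (7) with $a\ge1$ to a matrix in $\mathcal H$, the eigenvalues $h_1\ge\dots\ge h_n$ of the resulting matrix $H$ satisfy*
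$$
h_k\le\frac1{1+(k-1)\delta},\qquad\text{and consequently}\qquad \operatorname{tr}H^2\le\frac2\delta. \tag{8}
$$

**Proof.** Since $x_t$ has a density, $v_t\ne0$ almost surely. For $A\succ0$, direct multiplication shows that
$$
A^{-1}-\frac{A^{-1}yy^TA^{-1}}{y^TA^{-1}y}=(\Pi A\Pi)^\dagger, \tag{9}
$$
where the right side vanishes on $y$ and inverts $\Pi A\Pi$ on $y^\perp$. Since $\tilde r_t=(a_t-\delta)v_t$, the update (3) becomes
$$
B_{t+1}=a_ty_ty_t^T+(\Pi H_t\Pi)^\dagger+\delta\Pi.
$$
Inverting on $y_t$ and on $y_t^\perp$ gives (7).

Denote updated eigenvalues by $h_k^+$. Cauchy interlacing gives $1/h_1^+\ge\min\{1,1/h_1+\delta\}$ and $h_{k+1}^+\le\varphi(h_k)$. The first inequality shows that $\mathcal H$ is entered by time $t_0$ and never left. Iterating the second gives the eigenvalue bound in (8). Summing its square gives $\operatorname{tr}H^2\le1+1/\delta\le2/\delta$. ∎

The bound on $\operatorname{tr}H^2$ does not depend on $n$. In high dimension, $P_t$ is therefore close to $\Gamma I$ on most directions, although it is large on a few. Those few directions keep changing, and we study the consequences next.

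## III. Convergence

Consider the Markov chain on $\mathcal H$ obtained by holding the iterate at $w^*=0$,
$$
H^+=\Phi(H,y,a),\qquad y=\frac{Px}{\|Px\|},\qquad P=H+\Gamma I, \tag{10}
$$
where $(a,x)$ is a fresh batch average. Denote its transition operator by $\mathcal T$. The letters $C$ and $c$ denote positive constants that may depend on the problem and on the algorithm's parameters, but not on time. The next proof adapts the coupling argument of Hairer, Mattingly and Scheutzow [14].

**Lemma 1.** *Under Assumptions 1–3, the chain (10) has a unique invariant law $\pi$. For every Lipschitz function $\psi$ on $\mathcal H$ and all $t\ge s\ge t_0$, the RES matrices satisfy*
$$
\big|\mathbb E[\psi(H_t)\mid\mathcal F_s]-\pi(\psi)\big|
\le C_\psi\Big(e^{-c(t-s)}+\sum_{j=s}^{t-1}\mathbb E\big[\min\{1,\|w_j\|\}\mid\mathcal F_s\big]\Big). \tag{11}
$$

**Proof.** We use three facts.

First, the laws of $y$ at two states $H,H'$ differ in total variation by at most $C\|H-H'\|$. They also have densities on the sphere that are uniformly bounded below. Both statements hold because $Px$ is a mixture of Gaussians whose covariances are Lipschitz in $H$ and range over a compact set of positive definite matrices.

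Second, apply the identity $\varphi(A)-\varphi(A')=(I+\delta A)^{-1}(A-A')(I+\delta A')^{-1}$ on $y^\perp$ to obtain
$$
\|\Phi(H,y,a)-\Phi(H',y,a)\|\le\frac{\|H-H'\|}{1+\delta\lambda_{\min}(H)}. \tag{12}
$$

Third, fix a value $a_*$ that $a$ takes with positive probability, and apply (7) successively with the coordinate vectors $y=e_1,\dots,e_n$. Each $e_j$ becomes an eigenvector when it is used and remains one afterwards. Whatever the starting point, the result is the diagonal matrix $H_*\succ0$ with entries $1/(a_*+(n-j)\delta)$. By uniform continuity and the density bound, for each $r>0$ there is $p_r>0$ such that, from any start, the chain is within $r$ of $H_*$ after $n$ steps with probability at least $p_r$. The same then holds after $n+1$ steps.

Now run two copies of the chain for $n+1$ steps from states at distance $\Delta$. Use the same values of $a$ and a maximal coupling of the directions $y$. By (12), the distance does not grow while the directions agree. Hence they all agree except with probability at most $C(n+1)\Delta$. By the third fact, the contraction factor in (12) at the last step has expectation at most $1-c$.

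Consider the metric $d(H,H'):=\min\{1,\|H-H'\|/r\}$. If $\Delta<r$, this coupling multiplies the expected distance by at most $1-c+C(n+1)r$, which is less than one for small $r$. If $\Delta\ge r$, run the copies independently instead. Both end within $r/4$ of $H_*$ with probability at least $p_{r/4}^2$, so the expected distance is at most $1-p_{r/4}^2/2$.

Thus $\mathcal T^{n+1}$ is a strict contraction in the Wasserstein metric associated with $d$. This gives a unique invariant law and the bound $\|\mathcal T^\ell\psi-\pi(\psi)\|_\infty\le C_\psi e^{-c\ell}$.

Finally, the laws of $(a,x-aw)$ and $(a,x)$ differ in total variation by at most $C\min\{1,\|w\|\}$. Apply this bound to the conditional expectation of each term of
$$
\psi(H_t)-\mathcal T^{t-s}\psi(H_s)=\sum_{j=s}^{t-1}\big(\mathcal T^{t-j-1}\psi(H_{j+1})-\mathcal T^{t-j}\psi(H_j)\big)
$$
to obtain (11). ∎

From now on, $H$ without a time index has law $\pi$ and is independent of $(a,x)$. Define $\bar P:=\mathbb E[P]$ and
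$$
R:=\frac{\mathbb E\|\bar P^{-1}Px\|^2}{\sigma^2}
=1+\frac{\mathbb E\|\bar P^{-1}(P-\bar P)x\|^2}{\sigma^2}. \tag{13}
$$
This is the normalized trace of the sandwich covariance familiar from stochastic approximation [10]. The next proposition shows that no step size sequence improves on it, even an irregular one.

**Proposition 2.** *Under Assumptions 1–3, every step size sequence has $\rho\ge R$. If $\epsilon_t=\Theta(t^{-\alpha})$ with $1/2<\alpha<1$, then $\bar\rho\ge R$.*

**Proof.** See Appendix A. ∎

To estimate $R$ we need information about $\pi$. It comes from the following inequality, which says that the biased preconditioner itself obeys a BFGS-type recursion. Set
$$
G:=\frac{P}{1+\Gamma}\preceq I,\qquad K:=G^{-1}.
$$

**Lemma 2.** *Every transition (10) satisfies*
$$
K^+\preceq K-\frac{xx^T}{x^TGx}+\frac{1+\Gamma}{1/a+\Gamma}\,yy^T+\delta\Pi. \tag{14}
$$

**Proof.** By (9), the first two terms on the right sum to $(\Pi G\Pi)^\dagger$. Both sides of (14) therefore have $y$ as an eigenvector, with the same eigenvalue. On $y^\perp$, diagonalize $\Pi H\Pi$. For each of its eigenvalues $\lambda\in[0,1]$,
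$$
\frac{1+\Gamma}{\varphi(\lambda)+\Gamma}-\frac{1+\Gamma}{\lambda+\Gamma}
=\delta(1+\Gamma)\,\frac{\lambda}{\lambda+\Gamma}\cdot\frac{\varphi(\lambda)}{\varphi(\lambda)+\Gamma}\le\delta. \qquad ∎
$$

### A. Rate of convergence

We now construct the hard problem. It has two kinds of batches. Large batches carry almost all of the variance and point nearly along $e_1$. They keep $P$ large in that direction. Tiny batches carry almost no variance, but the curvature update is insensitive to their scale. They couple $e_1$ to new directions, into which subsequent large batches are then amplified.

Assume that $\Gamma\le1$. Fix a small absolute constant $\eta>0$ and a dimension
$$
n\ge\frac1{\eta^2\delta\Gamma^2}. \tag{15}
$$
In this subsection, all constants implied by $O(\cdot)$ are absolute.

Each sample has curvature $1+(m-1)L/(\eta\Gamma)$ with probability $\eta\Gamma/L$, and curvature $1$ otherwise. Independently, its linear coefficient is
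$$
\frac{\eta}{\sqrt L}\Big(\xi+\frac{\Gamma}{1+\Gamma}\,ze_1\Big)+\iota z'e_1.
$$
Here $\xi\sim\mathcal N(0,I/n)$, $z\sim\mathcal N(0,2)$, $z'\sim\mathcal N(0,1)$ and $\iota\in\{0,1\}$ are independent, with $\mathbb P(\iota=0)=7^{-1/L}$.

Assumptions 1 and 2 hold, and the batch curvature satisfies $\mathbb P(a\ne1)\le\eta\Gamma$. Rescaling $x$ changes neither $\pi$ nor $R$. We may therefore work with the batch sum, whose law is that of
$$
x=\eta\Big(\xi+\frac{\Gamma}{1+\Gamma}\,ze_1\Big)+\sqrt\nu\,z'e_1, \tag{16}
$$
where $\nu$ is an independent binomial variable with $\mathbb P(\nu=0)=1/7$.

The first lemma describes the effect of the large batches.

**Lemma 3.** *For this problem, $h:=e_1^TGe_1$ satisfies $\mathbb E[h]\ge 6/7-O(\sqrt\eta)$.*

**Proof.** Take expectations of the $(1,1)$ entry of (14). The bounded matrices $K$ and $K^+$ have the same law. The last two terms together contribute at most $1$ when $a=1$ and at most $2/\Gamma$ otherwise. Hence
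$$
\mathbb E\Big[\frac{(e_1^Tx)^2}{x^TGx}\Big]\le1+2\eta. \tag{17}
$$

Condition on a value $\nu\ge1$. Then $x=\zeta e_1+\eta\xi_\perp$, where $\xi_\perp$ is the projection of $\xi$ on $e_1^\perp$ and $\zeta$ is an independent Gaussian of variance at least one. Averaging over $\xi_\perp$ bounds the mean of $x^TGx$ by $h\zeta^2+\eta^2$. Also, $\zeta^2\ge\eta$ with probability at least $1-\sqrt\eta$. Two applications of Jensen's inequality bound the left side of (17) below by
$$
\frac67(1-\sqrt\eta)\,\mathbb E\Big[\frac1{h+\eta}\Big]\ge\frac67\cdot\frac{1-\sqrt\eta}{\mathbb E[h]+\eta}.
$$
The claim follows. ∎

The second lemma shows that the tiny batches keep a constant part of $He_1$ orthogonal to $e_1$.

**Lemma 4.** *For this problem, $b:=He_1-(e_1^THe_1)e_1$ satisfies $\mathbb E\|b\|^2\ge1/1130-O(\sqrt\eta)$.*

**Proof.** By stationarity it suffices to bound the corresponding vector $b^+$ of $H^+$. Condition on $H$. By (8) and (15), each of
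$$
\|H\xi\|/\Gamma,\qquad |e_1^T\xi|,\qquad|\xi^TGe_1|,\qquad\big|\|\xi\|^2-1\big| \tag{18}
$$
has second moment at most $2\eta^2$. Let $\mathcal E$ be the event that $\nu=0$, $a=1$, $1\le z^2\le3$, and all quantities in (18) are at most $\sqrt\eta$. Since $\mathbb P(1\le z^2\le3)=0.258\ldots>1/4$, Markov's inequality gives
$$
\mathbb P(\mathcal E\mid H)\ge\frac1{28}-O(\eta).
$$

On $\mathcal E$, the direction $y$ is the normalization of $zGe_1+\xi+H\xi/\Gamma$. Write $y_1:=e_1^Ty$ and $D:=1+z^2\|Ge_1\|^2\in[1,4]$. Then
$$
y_1^2=\frac{z^2h^2}{D}+O(\sqrt\eta),\qquad(\xi^Ty)^2=\frac1D+O(\sqrt\eta). \tag{19}
$$
Since $h\le\|Ge_1\|$, we also have $1-y_1^2\ge1/4-O(\sqrt\eta)$.

The secant condition $H^+y=y$ implies $y^Tb^+=y_1(1-e_1^TH^+e_1)$. As $b^+\perp e_1$, the Cauchy–Schwarz inequality gives
$$
\|b^+\|^2\ge\frac{y_1^2\,(1-e_1^TH^+e_1)^2}{1-y_1^2}. \tag{20}
$$
Next, (7) implies $I-H^+\succeq\Pi(I-H)\Pi\succeq\Pi(I-H)^2\Pi$. Using (18), we obtain
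$$
1-e_1^TH^+e_1\ge\frac{\big(\xi^T(I-H)\Pi e_1\big)^2}{\|\xi\|^2}=y_1^2(\xi^Ty)^2+O(\sqrt\eta). \tag{21}
$$
Combining (19)–(21) yields
$$
\|b^+\|^2\ge\frac{z^6h^6}{D^4(D-z^2h^2)}-O(\sqrt\eta).
$$

Because $G^2\preceq G$, we have $D\le1+z^2h$. The denominator is thus at most $(1+z^2h)^4(1+z^2h-z^2h^2)$. The logarithm of this expression is concave in $h\in[0,1]$. Its derivative at $h=1$ is $4z^2/(1+z^2)-z^2$, which is nonnegative for $z^2\le3$. The denominator is therefore at most $(1+z^2)^4$.

Since $z^6/(1+z^2)^4\ge1/16$ for $1\le z^2\le3$, we conclude that $\|b^+\|^2\ge h^6/16-O(\sqrt\eta)$ on $\mathcal E$. Jensen's inequality and Lemma 3 now give
$$
\mathbb E\|b^+\|^2\ge\frac{(6/7)^6}{28\cdot16}-O(\sqrt\eta)\ge\frac1{1130}-O(\sqrt\eta).\qquad ∎
$$

Noise along $e_1$ thus enters $e_1^\perp$ with a gain of order one. By Proposition 1, the mean gain available to remove it from there is only about $\Gamma$. This gives the main result.

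**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\delta<\tilde m\le m$, $\Gamma>0$, $L\ge1$ and $n\ge\max\{2,\,C_0/(\delta\tilde m\Gamma^2)\}$. Then there is a problem of the form (4) in dimension $n$, satisfying Assumptions 1–3, such that the following hold for every initialization of RES.*

1. *Every step size sequence has*
$$
\rho\ \ge\ \frac1{1200}\Big(1+\frac1{\tilde m\Gamma}\Big)^2. \tag{22}
$$
2. *If $\epsilon_t=\Theta(t^{-\alpha})$ with $1/2<\alpha<1$, then $\bar\rho$ satisfies the same lower bound.*
3. *The sequence $\epsilon_t=1/(m\Gamma(t+1))$ has $\rho\le(1+1/(\tilde m\Gamma))^2$. This part holds for every problem satisfying Assumptions 1–3.*

**Proof.** Normalize $\tilde m=1$. By Proposition 2, the first two claims follow from $R\ge(1+1/\Gamma)^2/1200$. If $\Gamma>1$, this holds for every problem because $R\ge1$. Otherwise take the problem above, with $C_0=\eta^{-2}$.

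The law of $x$ is invariant under orthogonal maps that fix $e_1$. By uniqueness, $\pi$ is invariant under conjugation by these maps. Hence $e_1$ is an eigenvector of $\bar P$, and $\bar P$ acts on $e_1^\perp$ as a scalar $p_\perp$. From $\operatorname{tr}H\le\sqrt{n\operatorname{tr}H^2}$, (8) and (15),
$$
p_\perp\le\Gamma+\frac{\sqrt{2n/\delta}}{n-1}\le\Gamma\,(1+O(\eta)).
$$
The projection of $\bar P^{-1}(P-\bar P)e_1$ on $e_1^\perp$ is $b/p_\perp$. The covariance of (16) is diagonal. Its first entry is at least $6/7$, and its other entries sum to at most $\eta^2$. Therefore (13) and Lemma 4 imply
$$
R\ge1+(1-O(\eta))\frac{\mathbb E\|b\|^2}{\Gamma^2}\ge1+\frac1{1199\,\Gamma^2}
$$
when $\eta$ is a sufficiently small absolute constant. By the Cauchy–Schwarz inequality, the right side is at least $(1+1/\Gamma)^2/1200$.

For the third claim, let $u_t:=\mathbb E\|w_t\|^2$. Since $x_t$ is centered and independent of $a_t$,
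$$
u_{t+1}=\mathbb E\|(I-\epsilon_ta_tP_t)w_t\|^2+\epsilon_t^2\,\mathbb E\|P_tx_t\|^2. \tag{23}
$$
For $t\ge t_0$, the right side is at most $(1-2m\Gamma\epsilon_t+C\epsilon_t^2)u_t+\epsilon_t^2(1+\Gamma)^2\sigma^2$. Apply (6). ∎

Two cases of Theorem 1 are of particular interest. Letting $\tilde m$ decrease to $\delta$ makes the right side of (22) tend to $\chi^2/1200$. Thus the dependence of (1) on $\delta$ and $\Gamma$ cannot be improved. Since RES is an instance of the general iteration in [3, Theorem 3.2], the squared eigenvalue ratio there cannot be improved either.

Taking $\tilde m=m$ gives a mean estimation problem in which every sample Hessian equals $mI$. Started from $B_0=mI$, the update with $\delta=0$ keeps the exact Hessian and attains $\rho=1$. For every $\delta\in(0,m)$, however small, the worst-case loss from the same initialization is of order $(1+1/(m\Gamma))^2$. Decreasing $\delta$ only increases the dimension needed to exhibit it.

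**Remark 2.** The fluctuations of $P_t$ are essential. Replace $P_t$ by a fixed matrix $P$ with condition number at most $\chi$, and take $\epsilon_t=1/(m\lambda_{\min}(P)(t+1))$. Along an eigenvector with eigenvalue $\kappa\lambda_{\min}(P)$, the scalar version of (23) gives the loss factor $\kappa^2/(2\kappa-1)\le\kappa$. Hence $\rho\le\chi$ for every noise distribution.

## IV. Effect of problem's dimension

The noise in Theorem 1 was designed for the purpose. We now consider isotropic Gaussian noise and constant curvature. Here SGD with $\epsilon_t=1/(m(t+1))$ computes the sample mean.

**Theorem 2.** *Let $a\equiv m$ and let $x$ be a centered isotropic Gaussian in $\mathbb R^n$. Let $0<\delta<m$, $\Gamma>0$ and $L\ge1$. For every initialization, the minimum $\rho^*$ of $\rho$ over step size sequences is attained and satisfies*
$$
\max\Big\{1,\ \frac{n\delta/m}{144\,(1+n\delta\Gamma)^2}\Big\}\ \le\ \rho^*\ \le\ 1+\frac{(n-1)\delta}{m}. \tag{24}
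$$
*Moreover, $\bar\rho\ge\rho^*$ whenever $\epsilon_t=\Theta(t^{-\alpha})$ with $1/2<\alpha<1$.*

**Proof.** See Appendix B. ∎

For $n\le1/(\delta\Gamma)$, Theorem 2 gives $\rho^*=\Theta(1+n\delta/m)$. With the parameters of [1], this range extends to $n=10^7$. In this range, RES stays within a constant factor of SGD exactly when $\delta=O(m/n)$. This is much more restrictive than the condition $\delta<\tilde m$ under which convergence is proved in [1].

## V. Conclusions

The squared eigenvalue ratio in the convergence guarantee of RES was shown to be attained within an absolute constant on perfectly conditioned quadratics. Neither step size tuning nor Polyak–Ruppert averaging removes the loss. For isotropic Gaussian noise, the loss was shown to be of order $1+n\delta/m$ up to dimension $1/(\delta\Gamma)$. Both effects arise because adding $\delta I$ at every update keeps the preconditioner from settling.

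These results are asymptotic in $t$, and the first requires a large dimension. They do not conflict with the gains reported in [1] for ill conditioned problems with $n\le50$. They leave open whether the factor $M/m$ in (1) can be attained together with $\chi^2$, and whether step sizes that depend on the observed data can avoid the loss.

## Appendix A: Proof of Proposition 2

The proof correlates $w_t$ with the martingale
$$
N_t:=\sum_{j<t}\bar P^{-1}P_jx_j
$$
and then applies the Cauchy–Schwarz inequality. Let $u_t:=\mathbb E\|w_t\|^2$. For large $t$, define
$$
\ell:=\lceil\log^2t\rceil,\qquad s:=t-\ell,\qquad\tau_t:=\sum_{j=s}^{t-1}\epsilon_j.
$$

*Step 1: Properties of the step sizes.* For the first claim we may assume $\rho<\infty$, so that $u_t=O(1/t)$. From (23),
$$
u_{t+1}\ge(1-C\epsilon_t)u_t+c\epsilon_t^2. \tag{25}
$$
Using $C\epsilon_tu_t\le c\epsilon_t^2/2+C'u_t^2$ gives $c\epsilon_t^2/2\le u_{t+1}-u_t+C'u_t^2$. Summation yields $\sum_{j\ge t}\epsilon_j^2=O(1/t)$. In particular $\epsilon_t\to0$, and summing over dyadic blocks shows that $\sum_tt^{2/3}\epsilon_t^2<\infty$. Since $2\epsilon_t\epsilon_j\le\epsilon_t^2+\epsilon_j^2$, it follows that
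$$
\sum_t\epsilon_t\sqrt t\,\tau_t\le C\sum_t\sqrt t\,(\log t)^2\epsilon_t^2<\infty.
$$
Also $\sum_t\epsilon_t=\infty$, because otherwise (25) would keep $u_t$ bounded away from zero.

For the second claim, (23) gives $u_{t+1}\le(1-m\Gamma\epsilon_t)u_t+C\epsilon_t^2$ for large $t$. Induction then gives $u_t=O(t^{-\alpha})$. In this case $\sqrt t\,\tau_t\to0$.

Setting $\alpha=1$ in the first case, we have in both cases $u_t=O(t^{-\alpha})$ with $\alpha>1/2$, $\epsilon_t\to0$ and $\sum_t\epsilon_t=\infty$. The sequence $\epsilon_t\sqrt t\,\tau_t$ is either summable or $o(\epsilon_t)$.

*Step 2: Decorrelation.* We claim that $E_t:=\mathbb E[(P_t-\bar P)w_tN_t^T]$ satisfies
$$
\|E_t\|\le o(1)+C\sqrt t\,\tau_t. \tag{26}
$$
The matrices $P_t$ are bounded and $x_t$ has moments of all orders. Burkholder's inequality therefore gives $\|N_t\|_{L^q}\le C_q\sqrt t$ for every finite $q\ge2$. We also have $\|w_t-w_s\|_{L^2}\le C\tau_t$ and $\|N_t-N_s\|_{L^2}\le C\ell$. Replacing $w_tN_t^T$ by $w_sN_s^T$ thus changes $E_t$ by at most $C\sqrt t\,\tau_t+C\ell t^{-\alpha/2}$.

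After this replacement, condition on $\mathcal F_s$ and apply Lemma 1. The result has norm at most
$$
C\,\mathbb E\Big[\|w_s\|\,\|N_s\|\Big(e^{-c\ell}+\sum_{j=s}^{t-1}\min\{1,\|w_j\|\}\Big)\Big]. \tag{27}
$$
Choose $r>2$ with $\alpha(1/2+1/r)>1/2$, and define $q$ by $1/q+1/r=1/2$. Since $\mathbb E[\min\{1,\|w_j\|\}^r]\le u_j$, Hölder's inequality with exponents $2,q,r$ bounds (27) by
$$
C\sqrt t\,e^{-c\ell}+C\ell\,t^{1/2-\alpha/2-\alpha/r}=o(1).
$$
This proves (26).

*Step 3: The covariance.* Let $\Omega:=\bar P^{-1}\mathbb E[P\Sigma P]\bar P^{-1}$, so that $\operatorname{tr}\Omega=\sigma^2R$. Lemma 1 gives $\mathbb E[P_t\Sigma P_t]\to\mathbb E[P\Sigma P]$. Therefore
$$
\mathbb E\|N_t\|^2=t\,(\sigma^2R+o(1)). \tag{28}
$$
Define $Z_t:=\mathbb E[w_tN_t^T]$. Since $x_t$ is centered and independent of $(a_t,\mathcal F_t)$,
$$
Z_{t+1}=Z_t-m\epsilon_t\,\mathbb E[P_tw_tN_t^T]+\epsilon_t\,\mathbb E[P_t\Sigma P_t]\bar P^{-1}.
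$$
Equivalently,
$$
Z_{t+1}-\Omega/m=(I-m\epsilon_t\bar P)(Z_t-\Omega/m)-m\epsilon_tE_t+o(\epsilon_t).
$$
For large $t$, the matrix $I-m\epsilon_t\bar P$ has norm at most $1-m\Gamma\epsilon_t$. By Steps 1 and 2, the remaining terms are $o(\epsilon_t)$ plus a summable sequence. Since $\sum_t\epsilon_t=\infty$, we conclude that $Z_t\to\Omega/m$.

Thus $\mathbb E[w_t^TN_t]\to\sigma^2R/m$. Together with (28), the Cauchy–Schwarz inequality gives $\liminf tu_t\ge\sigma^2R/m^2$, which proves $\rho\ge R$. For the averages, the martingale property gives
$$
\mathbb E[\bar w_t^TN_t]=\frac1t\sum_{j=1}^t\operatorname{tr}Z_j\to\frac{\sigma^2R}{m}.
$$
The same inequality then proves $\bar\rho\ge R$. ∎

## Appendix B: Proof of Theorem 2

Normalize $m=\tilde m=1$. Rotational invariance and uniqueness of $\pi$ give $\bar P=\bar pI$ for a scalar $\bar p$, and
$$
R=\frac{n\,\mathbb E\operatorname{tr}P^2}{(\mathbb E\operatorname{tr}P)^2}=\frac{n\,\mathbb E\operatorname{tr}G^2}{(\mathbb E\operatorname{tr}G)^2}. \tag{29}
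$$
By Proposition 2, it suffices to show that $R$ satisfies the bounds in (24) and that some step size sequence has $\rho=R$. In estimating $R$ we may take $x\sim\mathcal N(0,I)$. The estimates are stationary versions of the trace and determinant arguments used for deterministic BFGS [15].

*Step 1: Upper bound.* The trace of (14) gives $\mathbb E[\|x\|^2/x^TGx]\le1+(n-1)\delta$. By Jensen's inequality, the left side is at least $n/\mathbb E\operatorname{tr}G$. Since $G^2\preceq G$, (29) yields $R\le1+(n-1)\delta$.

*Step 2: The numerator of (29).* The lower bound is immediate from $R\ge1$ if $n\delta<1$. Assume $n\delta\ge1$ and let $k:=\lceil1/\delta\rceil\le n$. Denote by $S_k(A)$ the sum of the $k$ smallest eigenvalues of $A$. By Ky Fan's principle, it is the minimum trace of $A$ over $k$-dimensional subspaces.

Let $g_1\ge\dots\ge g_n$ be the eigenvalues of $G$. Let $x^{(i)}$ be the coordinates of $x$ in a corresponding eigenbasis, and let $V$ be the span of the first $k$ eigenvectors. Put $K':=K-xx^T/(x^TGx)$ and $\omega:=G^{1/2}x$. Then
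$$
K'=K^{1/2}\Big(I-\frac{\omega\omega^T}{\|\omega\|^2}\Big)K^{1/2}.
$$
Its eigenvalues are therefore zero and those of the compression of $K$ to $\omega^\perp$. Taking the trace of $K$ over the $(k-1)$-dimensional space $V\cap\omega^\perp$ gives
$$
S_k(K')\le S_k(K)-J,\qquad J:=\frac{\sum_{i\le k}(x^{(i)})^2}{\sum_{i\le k}g_i(x^{(i)})^2}.
$$
Since $K'y=0$, (14) gives
$$
S_k(K^+)\le S_k(K')+1+(k-1)\delta\le S_k(K)-J+2.
$$
Stationarity implies $\mathbb E[J]\le2$.

Let $\bar g:=k^{-1}\sum_{i\le k}g_i$. By symmetry $\mathbb E[1/J\mid H]=\bar g$, so Jensen's inequality gives $\mathbb E[1/\bar g]\le2$. Also $\operatorname{tr}P^2\ge k\bar g^2\ge\bar g^2/\delta$. Two more applications of Jensen's inequality yield
$$
\mathbb E\log(\delta\operatorname{tr}P^2)\ge-\log4,\qquad\mathbb E\operatorname{tr}P^2\ge\frac1{4\delta}. \tag{30}
$$

*Step 3: The denominator of (29).* Let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of the compression of $H$ to $y^\perp$. By (7) and the Schur complement formula,
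$$
\det P^+=(1+\Gamma)\prod_j(\varphi(\lambda_j)+\Gamma),\qquad
\prod_j(\lambda_j+\Gamma)=\det P\cdot\frac{x^TPx}{\|Px\|^2}.
$$
Stationarity of $\log\det P$ therefore gives
$$
\mathbb E\sum_j\log\frac{\lambda_j+\Gamma}{\varphi(\lambda_j)+\Gamma}
=\log(1+\Gamma)+\mathbb E\log\frac{x^TPx}{\|Px\|^2}. \tag{31}
$$

Set $X:=\delta\,\mathbb E\operatorname{tr}P$. Each logarithm on the left of (31) is at least
$$
\frac{\lambda_j-\varphi(\lambda_j)}{\lambda_j+\Gamma}=\frac{\delta\lambda_j\varphi(\lambda_j)}{\lambda_j+\Gamma}\ge\delta\,(\varphi(\lambda_j)-\Gamma).
$$
Since $\sum_j\varphi(\lambda_j)=\operatorname{tr}P^+-n\Gamma-1$, the left side of (31) is at least $X-\delta-2n\delta\Gamma$.

On the right side, concavity of the logarithm gives $\mathbb E\log(x^TPx)\le\log(X/\delta)$ and
$$
\mathbb E\big[\log\|Px\|^2\mid H\big]\ge\log\operatorname{tr}P^2+\mathbb E\log (x^{(1)})^2\ge\log\operatorname{tr}P^2-1.3.
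$$
By (30), the right side of (31) is thus at most $\Gamma+\log X+2.7$. Using $\delta<1$, $\Gamma\le n\delta\Gamma$ and $\log X\le X/e$, we obtain
$$
(1-1/e)X\le3.7+3n\delta\Gamma,\qquad\text{and hence}\qquad X\le6(1+n\delta\Gamma).
$$
Substituting this and (30) into (29) gives $R\ge n\delta/(4X^2)\ge n\delta/(144(1+n\delta\Gamma)^2)$.

*Step 4: Attainment.* Take $\epsilon_t=1/(\bar p(t+1))$. For each integer $q\ge1$ and large $t$, expanding (2) and using $\mathbb E[x_t]=0$ gives
$$
\mathbb E\|w_{t+1}\|^{2q}\le(1-\Gamma\epsilon_t)^{2q}\,\mathbb E\|w_t\|^{2q}+C_q\epsilon_t^2\,\mathbb E\|w_t\|^{2q-2}+C_q\epsilon_t^{2q}.
$$
Fix $0<\beta<\min\{\Gamma/\bar p,1/2\}$. Induction on $q$ gives $\mathbb E\|w_t\|^{2q}=O(t^{-2q\beta})$. Hence $\mathbb P(\|w_t\|>t^{-\beta/2})$ decays faster than every power of $t$.

Use $u_t,\ell,s,\tau_t$ as in Appendix A. Here $\tau_t=O(\ell/t)$ and $u_s\le2u_t+C\tau_t^2$. Replacing $w_t$ by $w_s$ in $\mathbb E[w_t^T(P_t-\bar P)w_t]$ changes it by at most $C(\tau_t\sqrt{u_t}+\tau_t^2)$. By Lemma 1 and the tail bound just proved, the resulting expectation has absolute value at most $C(e^{-c\ell}+\ell t^{-\beta/2})u_s+o(1/t)$. Therefore
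$$
\mathbb E[w_t^TP_tw_t]=(\bar p+o(1))\,u_t+o(1/t).
$$
Lemma 1 also gives $\mathbb E\|P_tx_t\|^2\to\bar p^{\,2}\sigma^2R$. Thus (23) becomes (6) with equality and with $b=\sigma^2R$. It follows that $\rho=R$. ∎

## References

[1] A. Mokhtari and A. Ribeiro, "RES: Regularized stochastic BFGS algorithm," arXiv:1401.7625, 2014.

[2] N. N. Schraudolph, J. Yu, and S. Günter, "A stochastic quasi-Newton method for online convex optimization," in *Proc. AISTATS*, 2007, pp. 436–443.

[3] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, "A stochastic quasi-Newton method for large-scale optimization," *SIAM J. Optim.*, vol. 26, 2016; arXiv:1401.7020.

[4] P. Moritz, R. Nishihara, and M. I. Jordan, "A linearly-convergent stochastic L-BFGS algorithm," arXiv:1508.02087, 2015.

[5] S. Y. Meng, S. Vaswani, I. Laradji, M. Schmidt, and S. Lacoste-Julien, "Fast and furious convergence: Stochastic second order methods under interpolation," arXiv:1910.04920, 2019.

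[6] S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini, "On-average stability of multipass preconditioned SGD and effective dimension," arXiv:2603.11989, 2026.

[7] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[8] R. Leluc and F. Portier, "Asymptotic optimality of conditioned stochastic gradient descent," arXiv:2006.02745, 2020.

[9] S. An and X. Huo, "When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold," arXiv:2604.23498, 2026.

[10] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[11] S. Na and M. W. Mahoney, "Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming," arXiv:2205.13687, 2022.

[12] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, "SGD and Hogwild! Convergence without the bounded gradients assumption," in *Proc. ICML*, 2018.

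[13] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, 1954.

[14] M. Hairer, J. C. Mattingly, and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

[15] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, 1989.
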